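\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}

\title{Which Hard Constraints Reduce to Cardinality Constraints in 2-Variable Markov Logic?\\ The Case of Bounded Degree and Few Colour Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Function constraints in 2-variable Markov logic networks can be rewritten as cardinality constraints. We ask which other hard constraints can be rewritten in this way if latent predicates and complex weights depending on the domain size are allowed. We answer the question for worlds of bounded degree with a bounded number of colour-refinement classes: outside a part of the world of bounded size, the constraint may depend on the outcome of colour refinement and on nothing else. In particular, for fixed $d$ and large $n$, such a constraint holds either for all $d$-regular graphs on $n$ vertices or for none. The proof combines congruences for power sums with the Kempf--Ness theorem.
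\end{abstract}

\section{Introduction}

A Markov logic network (MLN, \citealp{richardson2006}) describes a distribution over relational structures by weighted formulas. When each formula has at most two variables, inference takes time polynomial in the domain size \citep{vdb2011,vdb2014}. Much recent work on lifted inference looks for hard constraints that can be added to such MLNs without losing this guarantee.

Extending a result of \citet{kuusisto2018}, \citet{kuzelka2020} showed that any fixed number of function constraints can be added. His argument has two steps. The discrete Fourier transform (DFT) gives access to the numbers of true groundings of 2-variable formulas, and a relation on $n$ elements is a function exactly when it is total and has $n$ pairs. With latent predicates, the same idea covers $\mathrm{C}^2$, the 2-variable logic with counting quantifiers \citep{kuzelka2021}. Trees, linear orders, connectivity and acyclicity were later handled by other algorithms \citep{vanbremen2021,toth2023,malhotra2025,kuang2024}.

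In this paper we ask how far the original argument reaches: {\em which hard constraints are cardinality constraints in disguise?} Undefinability in first-order logic does not settle this. A latent predicate can guess a 2-colouring of a graph, for instance. This counts each bipartite graph $2^{\#\text{components}}$ times, and one may hope to correct the multiplicity using complex weights and cardinalities, as is done for existential and counting quantifiers.

We show that no such correction exists, for bipartiteness or for any other property that separates regular graphs of a fixed degree on $n$ vertices for infinitely many $n$. More generally, we characterize the constraints that can be rewritten on worlds of bounded degree with a bounded number of colour-refinement classes (Proposition~\ref{prop:main}). Up to a part of the world of bounded size, they are exactly those that do not separate $\mathrm{C}^2$-equivalent worlds. It follows that none of the four later axioms above can be rewritten. It also follows that the count of fixed points, which \citet{kuzelka2020} uses as his example, is nearly all that his method can constrain in a permutation (Example~\ref{ex:perm}). These results need no complexity assumption. They concern rewritings that keep the domain and give every world its correct weight (Definition~\ref{def:expr}), and they are not lower bounds on running time.

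The closest earlier results that we know of ask whether a graph parameter is the partition function of {\em one} model with {\em fixed} weights \citep{freedman2007,schrijver2009,cai2019}. Cardinality constraints lead to linear combinations of models that change with the domain size, and these are more powerful. For example, the number of perfect matchings is not the partition function of one spin model \citep{cai2019}, but one latent function expresses it. Several of our tools come from this area. Invariant theory was applied to partition functions by \citet{szegedy2007} and \citet{draisma2012}, and the Kempf--Ness theorem by \citet{regts2013} and \citet{acuaviva2023}. Averages over double covers were studied by \citet{vontobel2016}.

\section{Background}

\subsection{Possible Worlds}

Vocabularies are finite and consist of unary and binary predicates. Formulas may use equality but no constants. A {\em world} $\omega$ interprets a vocabulary $\sigma$ on a finite domain $\Delta$, and its {\em size} is $|\Delta|$. An {\em expansion} of $\omega$ interprets additional predicates on the same domain. A {\em constraint} is a class of worlds closed under isomorphism.

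The {\em type} $t(x)$ of an element lists the truth values of all atoms $P(x)$ and $R(x,x)$. The type $\tau(x,y)$ of a pair of distinct elements lists the truth values of all atoms $R(x,y)$ and $R(y,x)$, and $\bar\tau$ denotes the type of the reversed pair. The pair is an {\em edge} if one of these atoms is true. The {\em degree} of a world is the largest number of edges at one element. We write $\sqcup$ for disjoint union.

\subsection{Markov Logic Networks and Count Distributions}

Let $N(\beta,\omega)$ be the number of assignments to the free variables of $\beta$ that satisfy $\beta$ in $\omega$. For a finite list $\Psi$ of formulas, $\mathbf{N}(\Psi,\omega)$ is the vector of these numbers. An MLN $\Phi$ gives $\omega$ a probability proportional to $\exp(\sum_{(\alpha,w)\in\Phi} w\,N(\alpha,\omega))$. A {\em cardinality constraint} restricts $\mathbf{N}(\Psi,\omega)$ to a given set, and a {\em function constraint} requires a binary predicate to be the graph of a total function. If $\Phi$ and $\Psi$ use two variables, the distribution of $\mathbf{N}(\Psi,\omega)$, called the {\em count distribution}, is computable in time polynomial in $|\Delta|$ \citep{kuzelka2020}.

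We use two ingredients of that algorithm. The first is the inverse DFT, by which every function on a finite box in $\ZZ^r$ is a linear combination of functions $\mathbf{m}\mapsto z_1^{m_1}\cdots z_r^{m_r}$. The second is Skolemization \citep[Theorem~3]{vdb2014}. For a 2-variable sentence $\varphi$, it provides new predicates of arity at most one, weights $\pm1$ for their literals, and a quantifier-free formula $\psi(x,y)$. For every world $\omega$, the expansions satisfying $\forall x\forall y\,\psi$ have total weight $1$ if $\omega\models\varphi$ and $0$ otherwise. Here the weight of an expansion is the product of the weights of its literals.

\subsection{Colour Refinement}\label{sec:refinement}

A {\em profile} $Q$ consists of a finite set of {\em classes}, an element type $t_i$ for each class $i$, and a number $d(i,j,\tau)$ for all classes $i,j$ and edge types $\tau$. A {\em $Q$-partition} of a world splits its domain into nonempty sets $\Delta_i$ so that each $x\in\Delta_i$ has type $t_i$ and has exactly $d(i,j,\tau)$ neighbours $y\in\Delta_j$ with $\tau(x,y)=\tau$. A world with a $Q$-partition is a {\em $Q$-world}. We consider only profiles for which one exists.

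Classes $i$ and $j$ are adjacent if some $d(i,j,\tau)$ is positive, and $Q$ is {\em connected} if this graph on classes is connected. In that case the equations $|\Delta_i|\,d(i,j,\tau)=|\Delta_j|\,d(j,i,\bar\tau)$ make each $|\Delta_i|$ a fixed fraction of $|\Delta|$. The worlds of a connected profile need not be connected. For example, the $d$-regular graphs are the worlds of a profile with one class.

{\em Colour refinement} colours each element by its type and then repeatedly appends to its colour the multiset of pairs (edge type, colour) of its neighbours. The stable colour classes form a $Q$-partition for a profile $Q$ that we call the {\em canonical profile} of the world. Two worlds satisfy the same $\mathrm{C}^2$ sentences if and only if they have the same canonical profile and the same class sizes \citep{immerman1990}. In any $Q$-partition, the successive colours of an element of $\Delta_i$ depend only on $Q$ and $i$. Hence, if $Q$ is canonical for one world, then it is canonical for every $Q$-world, and every $Q$-world has exactly one $Q$-partition.

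Each connected component of the canonical profile determines a part of the world, which we call a {\em block}. A world is the disjoint union of its blocks. We denote by $\cW_{k,D}$ the class of worlds of degree at most $D$ with at most $k$ stable colour classes.

\subsection{Invariant Theory}

Let a product $\Gamma$ of complex general linear groups act rationally on a finite-dimensional Hermitian space $\cH$, with unitary matrices preserving the norm. Let $\CC[\cH]^\Gamma$ be the algebra of invariant polynomials. Two vectors are {\em equivalent} if all invariants agree on them. A vector $h$ is {\em critical} if $\frac{d}{d\epsilon}\|e^{\epsilon X}h\|^2$ vanishes at $\epsilon=0$ for every tuple $X$ of Hermitian matrices. We need three classical facts.

\begin{itemize}
\item[(F1)] $\CC[\cH]^\Gamma$ is finitely generated, and every algebra homomorphism from it to $\CC$ is evaluation at a point of $\cH$ \citep{mumford1994}.
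\item[(F2)] Every vector is equivalent to a critical vector, and a critical vector has the least norm in its equivalence class (\citealp{kempf1979}; see \citealp[Theorems 2.3, 2.5 and 2.9]{acuaviva2023}).
\item[(F3)] Suppose that $\cH$ is a direct sum of spaces of tensors, possibly symmetric in some indices, and that each index carries the standard representation of one factor of $\Gamma$ or its dual. Then $\CC[\cH]^\Gamma$ is spanned by the complete contractions of copies of the tensors, in which each standard index is paired with a dual index of the same factor \citep{weyl1939}.
\end{itemize}

\section{Expressible Constraints and Their DFT}

We first say what it means to rewrite a constraint. The definition is generous, which makes the negative results stronger.

\begin{definition}[Expressibility]\label{def:expr}
A complex-valued function $F$ on $\sigma$-worlds is {\em expressible} if there are a vocabulary $\sigma'\supseteq\sigma$, a finite list $\Psi$ of 2-variable $\sigma'$-formulas and a function $g:\mathbb{N}^{|\Psi|}\to\CC$ such that, for every world $\omega$,
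$$F(\omega)=\sum_{\omega'} g(\mathbf{N}(\Psi,\omega')),$$
where $\omega'$ ranges over the expansions of $\omega$ to $\sigma'$. A constraint is expressible if its indicator function is.
\end{definition}

The predicates of $\sigma'\setminus\sigma$ are called {\em latent}. The function $g$ need not be computable, and it may depend on the domain size, which is the count of the formula $x=x$. If a constraint is expressible with an efficiently computable $g$, then inference under it reduces to count distributions.

Products of expressible functions are expressible, since we can use disjoint sets of latent predicates. The same holds for sums, after dividing each summand by the number of interpretations of the latent predicates that it does not use. Summing over the interpretations of some predicates also preserves expressibility.

All 2-variable sentences are expressible, as are cardinality constraints and MLN weights on 2-variable formulas. So are function constraints, by Lemma~1 of \citet{kuzelka2020}. Consequently, suppose that a 2-variable MLN with function and cardinality constraints has, for each domain size, a marginal on $\sigma$ that is uniform on a constraint $\cC$. Then $\cC$ is expressible, even if the weights are chosen separately for each size.

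The DFT puts expressible functions into a normal form. A {\em spin model} with $c$ states consists of a vector $A_t\in\CC^c$ for each element type and a matrix $B_\tau\in\CC^{c\times c}$ for each edge type, with $B_{\bar\tau}=B_\tau^{T}$. Writing $[c]=\{1,\dots,c\}$, its partition function is
\begin{equation}\label{eq:spin}
Z_{A,B}(\omega)=\sum_{\kappa:\Delta\to[c]}\ \prod_{x\in\Delta}A_{t(x)}(\kappa(x))\prod_{\text{edges }\{x,y\}}B_{\tau(x,y)}(\kappa(x),\kappa(y)).
\end{equation}
It is multiplicative over disjoint unions. Let $\cS_{c,n}$ be the linear span of all the functions $Z_{A,B}$ with $c$ states, restricted to worlds of size $n$.

\begin{lemma}\label{lem:spin}
For every expressible $F$ there is a number $c$ such that, for every $n$, the restriction of $F$ to worlds of size $n$ lies in $\cS_{c,n}$.
\end{lemma}

\begin{proof}
Fix $n$. The count vectors lie in a finite box, so by the inverse DFT it suffices to treat $F(\omega)=\sum_{\omega'}\prod_{j} z_j^{N(\beta_j,\omega')}$, where the $\beta_j$ are the formulas of $\Psi$. Introduce for each $\beta_j$ a predicate defined to be equivalent to it, give its true atoms weight $z_j$, and Skolemize the definitions. Then $F(\omega)$ is the total weight of the expansions of $\omega$ that satisfy a sentence $\forall x\forall y\,\psi$. Neither $\psi$ nor its vocabulary depends on $n$ or on the $z_j$. By linearity we may fix the truth values of any nullary predicates.

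Take as states the element types of the enlarged vocabulary. Let $A_t(s)$ be the weight of $s$ if $s$ extends $t$ and satisfies $\psi(x,x)$, and $0$ otherwise. Let $B_\tau(s,s')$ be the total weight of the pair types that extend $\tau$ and satisfy $\psi(x,y)\wedge\psi(y,x)$ when $x,y$ have states $s,s'$. Once the states are chosen, different pairs are independent. So $F$ is given by (\ref{eq:spin}), except that each non-edge also contributes a factor $B_0(\kappa(x),\kappa(y))$.

Suppose that $B_0$ has no zero entry. Divide each $B_\tau$ entrywise by $B_0$. What remains is the product of $B_0(\kappa(x),\kappa(y))$ over all unordered pairs, which depends only on the number of elements in each state. A second inverse DFT writes it as a linear combination of products $\prod_x\zeta(\kappa(x))$, and each of these can be absorbed into $A$. Thus $F\in\cS_{c,n}$. The case of a general $B_0$ follows by taking a limit, because $\cS_{c,n}$ is finite-dimensional and hence closed.
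\end{proof}

\section{Worlds with a Connected Profile}\label{sec:connected}

In this section we fix $c$ and a connected profile $Q$. We show that, for large $n$, a function in $\cS_{c,n}$ with values in $\{0,1\}$ is constant on $Q$-worlds. If $Q$ has no edges, there is only one $Q$-world of each size up to isomorphism, so we assume that $Q$ has edges.

We will view such a function as a linear functional on a ring of polynomials. Integrality forces it to vanish on a certain ideal (Section~\ref{sec:congruences}). We then show that the zeros of this ideal cannot distinguish any two worlds of equal size (Section~\ref{sec:double}), and finally pass from the zeros back to the functionals (Section~\ref{sec:finish}).

\subsection{Networks}

Subdividing every edge of a $Q$-world gives a bipartite graph with {\em element nodes} and {\em edge nodes}, whose edges we call {\em wires}. We need all multigraphs that look locally like this one.

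The {\em wire kinds} are the triples $w=(i,j,\tau)$ with $d(i,j,\tau)>0$, and we put $\bar w=(j,i,\bar\tau)$. The {\em node kinds} are the classes of $Q$ and the sets $\{w,\bar w\}$. A wire of kind $w$ joins an element node of kind $w^+=i$ to an edge node of kind $w^-=\{w,\bar w\}$. A node of kind $w^+$ has $d_w^+=d(i,j,\tau)$ {\em ports} for wires of kind $w$. A node of kind $w^-$ has $d_w^-$ such ports, where $d_w^-=2$ if $w=\bar w$ and $d_w^-=1$ otherwise.

A {\em network} is a finite multigraph made of such nodes and wires in which every port is used exactly once. Its {\em size} is the number of element nodes. As $Q$ is connected, the number of nodes or wires of any given kind is a fixed positive multiple of the size. A network is {\em proper} if it has no cycle of length $2$ or $4$. Such cycles correspond to loops and parallel edges, so the nonempty proper networks are exactly the subdivisions of worlds with a $Q$-partition.

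Let $\cH$ be the space of families $h=(h_v)$, with one tensor for each node kind $v$. The tensor $h_v$ has one index in $[c]$ for each port of $v$, and is symmetric in ports of the same kind. For a network $G$, define $P_G(h)$ as the sum, over all labellings of the wires by $[c]$, of the product of the corresponding tensor entries at the nodes. Then $P_{G\sqcup G'}=P_GP_{G'}$, and the empty network gives $1$.

The group $\Gamma=\prod_w\mathrm{GL}_c(\CC)$ acts on $\cH$. Its component $\gamma_w$ acts as $\gamma_w$ on the $w$-ports of $h_{w^+}$ and as $(\gamma_w^{-1})^T$ on the $w$-ports of $h_{w^-}$. By (F3), the polynomials $P_G$ span $\CC[\cH]^\Gamma$. Let $\cR_n$ be the span of the $P_G$ with $G$ proper and of size $n$. Then $\cR=\bigoplus_n\cR_n$ is a graded subalgebra.

Call a linear functional $\Lambda:\cR_n\to\CC$ {\em Boolean} if $\Lambda(P_G)\in\{0,1\}$ for all proper $G$ of size $n$. Let $\cI_n$ be the common kernel of all Boolean functionals on $\cR_n$, and put $\cI=\bigoplus_n\cI_n$. If $\Lambda$ is Boolean and $G$ is proper, then $r\mapsto\Lambda(rP_G)$ is Boolean too. Therefore $\cI$ is an ideal of $\cR$.

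\subsection{Cyclic Covers}

Let $G$ be a nonempty network and let $\alpha$ assign an integer to each wire. For $a\geq1$, the network $G_a$ has nodes $(x,i)$, where $x$ is a node of $G$ and $i\in\ZZ/a\ZZ$. A wire $e$ from an element node $x$ to an edge node $y$ gives wires from $(x,i)$ to $(y,i+\alpha(e))$ for all $i$. Thus $G_1=G$. The networks $G_2$ are the {\em double covers} of $G$, and they depend only on the parities of the values of $\alpha$.

\begin{lemma}\label{lem:cover}
Let $\tilde G$ be a double cover of a nonempty network $G$. There are a choice of $\alpha$ with $G_2=\tilde G$, a number $a_0\geq1$ and a square matrix $M$ over $\CC[\cH]$ such that $P_{G_a}=\tr M^a$ for all $a\geq1$, and $G_a$ is proper for all $a\geq a_0$.
\end{lemma}

\begin{proof}
Order the wires and choose positive values $\alpha(e)$ of the required parities, each more than twice the previous one.

The matrix $M$ is the transfer matrix of one layer of $G_a$. Its rows and columns are indexed by the maps $s$ from $\{(e,r):1\leq r\leq\alpha(e)\}$ to $[c]$. The entry $M(s,s')$ is zero unless $s'(e,r+1)=s(e,r)$ whenever $r<\alpha(e)$. In that case it is the product of the tensor entries at the nodes of $G$, with index $s'(e,1)$ at the element end of each wire $e$ and index $s(e,\alpha(e))$ at its other end. In $\tr M^a$, the label chosen for $e$ in layer $i$ is passed on unchanged until it is read in layer $i+\alpha(e)$. Hence $\tr M^a=P_{G_a}$.

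A 2-cycle in $G_a$ gives distinct wires of $G$ with $\alpha(e_1)\equiv\alpha(e_2)\pmod a$. A 4-cycle gives wires with $\{e_1,e_3\}\cap\{e_2,e_4\}=\emptyset$ and $\alpha(e_1)+\alpha(e_3)\equiv\alpha(e_2)+\alpha(e_4)\pmod a$. For $a>2\max\alpha$ these congruences are equalities. They are then impossible, since the largest value involved exceeds the whole opposite side.
\end{proof}

The first use of covers is to show that little is lost by keeping only proper networks.

\begin{lemma}\label{lem:fg}
The algebra $\cR$ is finitely generated, and every algebra homomorphism $\cR\to\CC$ is evaluation at a point of $\cH$.
\end{lemma}

\begin{proof}
Let $G$ be a nonempty network and take $M$ and $a_0$ from Lemma~\ref{lem:cover}. The traces of all positive powers of $M^{a_0}$ lie in $\cR$. By Newton's identities, so do the coefficients of its characteristic polynomial. Therefore the eigenvalues of $M$, taken in an algebraic closure of $\CC(\cH)$, are integral over $\cR$, and so is their sum $P_G$.

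Thus $\CC[\cH]^\Gamma$ is integral over $\cR$. By (F1) and the Artin--Tate lemma, $\cR$ is finitely generated. By lying over, each homomorphism $\cR\to\CC$ extends to $\CC[\cH]^\Gamma$, so it is an evaluation by (F1). (For these two tools see \citealp[Proposition 7.8 and Theorem 5.10]{atiyah1969}.)
\end{proof}

\subsection{Congruences}\label{sec:congruences}

Two numbers in $\{0,1\}$ that are congruent modulo a prime are equal. We use this to turn congruences between power sums into elements of $\cI$.

\begin{lemma}\label{lem:congruence}
Suppose that all polynomials in $\cI$ vanish at $h\in\cH$. Then $P_{\tilde G}(h)=P_G(h)^2$ for every nonempty network $G$, proper or not, and every double cover $\tilde G$ of $G$.
\end{lemma}

\begin{proof}
Take $M$ and $a_0$ from Lemma~\ref{lem:cover}. Let $m$ be the order of $M$, put $K=m!$, and write $p_a=x_1^a+\dots+x_m^a$. Let $\mathcal{A}$ be the ring of symmetric polynomials in $\ZZ[x_1,\dots,x_m]$ in which every nonzero exponent is at least $a_0$. We claim that
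\begin{equation}\label{eq:denominator}
K\mathcal{A}\subseteq\ZZ[\,p_a:a\geq a_0\,].
\end{equation}
For $l\leq m$ and $b_1,\dots,b_l\geq a_0$, consider the sum of $x_{i_1}^{b_1}\cdots x_{i_l}^{b_l}$ over all tuples of distinct indices. It lies in the ring on the right by induction on $l$: multiply the sum for $b_1,\dots,b_{l-1}$ by $p_{b_l}$ and subtract the $l-1$ sums in which the new index equals an old one. It also equals a monomial symmetric polynomial times a divisor of $l!$. These monomial symmetric polynomials span $\mathcal{A}$ over $\ZZ$, which proves (\ref{eq:denominator}).

For a homogeneous $f\in\mathcal{A}$, let $f(M)$ be its value at the eigenvalues of $M$. A product of power sums $p_a$ with $a\geq a_0$ evaluates to the polynomial of a proper network. By (\ref{eq:denominator}), $f(M)$ is thus a homogeneous element of $\cR$, and $K\Lambda(f(M))\in\ZZ$ for every Boolean $\Lambda$ of the matching degree.

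Let $q$ be a prime, let $q^e$ be its largest power dividing $K$, and let $a\geq a_0$. From $p_a^q\equiv p_{qa}\pmod q$ we get $p_a^{qK}\equiv p_{qa}^K\pmod{q^{e+1}}$. So $(p_a^{qK}-p_{qa}^K)/q^{e+1}$ lies in $\mathcal{A}$. For a Boolean $\Lambda$, the number
$$\delta=\Lambda\big((\tr M^a)^{qK}\big)-\Lambda\big((\tr M^{qa})^{K}\big)$$
therefore satisfies $K\delta/q^{e+1}\in\ZZ$. Hence $q$ divides $\delta$. Since $\delta\in\{-1,0,1\}$, we have $\delta=0$. This shows that $(\tr M^a)^{qK}-(\tr M^{qa})^K\in\cI$.

Now let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $M(h)$ and put $s_a=\sum_i\lambda_i^a$. We have shown that $s_a^{qK}=s_{qa}^K$ for all primes $q$ and all $a\geq a_0$. Applying this one prime factor at a time gives
$$s_a^{bK}=s_{ab}^K=s_b^{aK}\qquad\text{for all }a,b\geq a_0.$$
Fix $a=a_0$. If $s_a=0$, then $s_b=0$ for all $b\geq a_0$. The sequences $b\mapsto\lambda^b$ with distinct nonzero $\lambda$ are linearly independent on every tail, so all $\lambda_i$ vanish.

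If $s_a\neq0$, divide all $\lambda_i$ by an $a$-th root of $s_a$. This preserves the displayed identities, which now say that $s_b^{aK}=1$ for all $b\geq a_0$. The sequence $(s_b)$ satisfies a linear recurrence and takes finitely many values, so it is eventually periodic, say with period $T$. Then $\sum_i\lambda_i^b(\lambda_i^T-1)=0$ for all large $b$, and linear independence gives $\lambda_i^T=1$ for every nonzero $\lambda_i$. For a large multiple $b$ of $T$, the root of unity $s_b$ equals the number of nonzero eigenvalues, counted with multiplicity. That number is therefore $1$.

In both cases $M(h)$ has at most one nonzero eigenvalue, so $\tr M(h)^2=(\tr M(h))^2$.
\end{proof}

\subsection{Double Covers}\label{sec:double}

The identity in Lemma~\ref{lem:congruence} compares a network only with its own covers. A norm argument extends the comparison to unrelated networks.

\begin{lemma}\label{lem:rigid}
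Suppose that $P_{\tilde G}(h)=P_G(h)^2$ for every nonempty network $G$ and every double cover $\tilde G$ of $G$. Then $P_G(h)$ depends only on the size of $G$.
\end{lemma}

\begin{proof}
The hypothesis and the conclusion concern only invariants, so by (F2) we may assume that $h$ is critical. We may also assume that every $h_v$ is nonzero, since otherwise $P_G(h)=0$ for all nonempty $G$.

Write $h_{w^\pm}$ as a matrix $Y_w^\pm$ whose rows are indexed by one $w$-port and whose columns are indexed by the remaining ports. Put $\rho_w^\pm=Y_w^\pm(Y_w^\pm)^*$, so that $\tr\rho_w^\pm=\|h_{w^\pm}\|^2$. For a Hermitian $X$ acting in the factor $w$, the derivative of $\|e^{\epsilon X}h\|^2$ at $0$ is $2d_w^+\tr(X\rho_w^+)-2d_w^-\tr(X^T\rho_w^-)$. Being critical therefore means that
\begin{equation}\label{eq:critical}
d_w^+\rho_w^+=d_w^-(\rho_w^-)^T\qquad\text{for all }w.
\end{equation}

Define a family $\hat h$ with indices in $[c]\times[c]$ by $\hat h_v=h_v\otimes h_v/\|h_v\|$. It belongs to the analogue of $\cH$ for $c^2$ states. Its matrices arise from those of $h$ by the map $\rho\mapsto\rho\otimes\rho/\tr\rho$. This map commutes with positive scaling and with transposition, so $\hat h$ also satisfies (\ref{eq:critical}) and is critical. Moreover $P_G(\hat h)=\nu_G P_G(h)^2$, where $\nu_G$ is the product of $1/\|h_v\|$ over the nodes of $G$.

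Let $S$ exchange the two factors of $\CC^c\otimes\CC^c$. Then $\Pi=(1+S)/2$ is a real orthogonal projection. Obtain $h^\circ$ from $\hat h$ by applying $\Pi$ at every port. In $P_G(h^\circ)$ each wire carries $\Pi^2=\Pi$. Expanding these projections gives an average, over all sets of wires, of two copies of $G$ that are crossed at the chosen wires. These are the double covers of $G$. By the hypothesis,
$$P_G(h^\circ)=\nu_G\cdot\operatorname*{average}_{\tilde G}P_{\tilde G}(h)=\nu_GP_G(h)^2=P_G(\hat h).$$
So $h^\circ$ and $\hat h$ are equivalent by (F3), and $\|h^\circ\|\geq\|\hat h\|$ by (F2). But $h^\circ$ is an orthogonal projection of $\hat h$. Hence $h^\circ=\hat h$.

It follows that $h_v\otimes h_v$ is unchanged when $S$ is applied at any single port. This says that all $2\times2$ minors of each $Y_w^\pm$ vanish. Let $u_w^\pm$ span the column space of $Y_w^\pm$. Then each $h_v$ is a scalar multiple of the tensor product of the vectors $u_w^\pm$ at its ports. So $P_G(h)$ is a product of one scalar for each node and one factor $(u_w^+)^Tu_w^-$ for each wire. It depends only on the numbers of nodes and wires of each kind, which are determined by the size.
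\end{proof}

\subsection{Boolean Functionals Are Eventually Constant}\label{sec:finish}

Knowing the zeros of $\cI$ determines $\cR/\cI$ only up to nilpotent elements. We remove those by using the values $0$ and $1$ a second time.

\begin{proposition}\label{prop:constant}
For every connected profile $Q$ and every $c$ there is a number $L$ with the following property. If $n\geq L$ and $F\in\cS_{c,n}$ takes only the values $0$ and $1$ on the $Q$-worlds of size $n$, then $F$ is constant on these worlds.
\end{proposition}

\begin{proof}
Call the polynomials $P_G$ with $G$ proper {\em terms}. Products of terms are terms, and the size $|u|$ of a term $u$ is the size of its network. We write $\equiv$ for congruence modulo $\cI$.

Let $u$ and $v$ be terms of equal size. By Lemmas~\ref{lem:fg}, \ref{lem:congruence} and~\ref{lem:rigid}, every homomorphism from the finitely generated algebra $\cR/\cI$ to $\CC$ annihilates $u-v$. By the Nullstellensatz, $(u-v)^t\equiv0$ for some $t\geq1$. For a Boolean $\Lambda$, consider the numbers $y_j=\Lambda(u^jv^{2t-j})$ with $0\leq j\leq2t$. Their $t$-th differences are $\Lambda((u-v)^tu^jv^{t-j})=0$, so $y_j$ is a polynomial in $j$ of degree less than $t$. It takes one of the values $0$ and $1$ more than $t$ times, and is therefore constant. Thus
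\begin{equation}\label{eq:powers}
u^{2t}\equiv v^{2t}\qquad\text{and}\qquad(u-v)\,v^{2t-1}\equiv0.
\end{equation}

Fix a term $z$ of positive size. For any term $v$, the first part of (\ref{eq:powers}), applied to $v^{|z|}$ and $z^{|v|}$, shows that a positive power of $v$ is congruent to the power of $z$ of the same size. Combined with the second part, this shows that for all terms $u,v$ of equal size there is a number $b$ with
\begin{equation}\label{eq:saturate}
(u-v)\,z^b\equiv0.
\end{equation}

By Lemma~\ref{lem:fg}, finitely many terms generate $\cR$. Each has a positive power congruent to a power of $z$. So there is a finite set $E$ of terms such that every product of generators is congruent to a term $z^a\mu$ of the same size, with $\mu\in E$. Consider two such terms $z^a\mu$ and $z^{a'}\mu'$ of size $n$, with $a\geq a'$. The terms $z^{a-a'}\mu$ and $\mu'$ have equal size, and $a-a'$ is determined by $\mu$ and $\mu'$. Only finitely many such pairs arise, so one number $b$ serves for all of them in (\ref{eq:saturate}). For large $n$ we have $a'\geq b$, and then $z^a\mu\equiv z^{a'}\mu'$.

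Hence $\cR_n/\cI_n$ has dimension at most $1$ for all $n$ beyond some $L$. One Boolean functional sends every term to $1$. It is evaluation at the family whose only nonzero entries are $h_v(1,\dots,1)=1$. For $n\geq L$, every Boolean functional is a multiple of this one, and so is constant on the terms of size $n$.

Finally, a spin model $(A,B)$ defines a point $h\in\cH$. For a class $i$, let $h_i(s,\dots,s)=A_{t_i}(s)$ and let its other entries be zero. For an edge kind with type $\tau$, take the matrix $B_\tau$. Then $Z_{A,B}(\omega)=P_G(h)$ whenever $G$ is the subdivision of a $Q$-world $\omega$. So $F(\omega)=\Lambda(P_G)$ for a linear combination $\Lambda$ of evaluations. This functional is Boolean by the hypothesis, and the claim follows.
\end{proof}

\section{Worlds of Bounded Degree with Few Colour Classes}

We can now characterize the expressible constraints on $\cW_{k,D}$. Call two worlds {\em $L$-similar} if they have the same canonical profile, corresponding blocks have equal sizes, and corresponding blocks with fewer than $L$ elements are isomorphic. In other words, the worlds are $\mathrm{C}^2$-equivalent and their small blocks are isomorphic. In a world of $\cW_{k,D}$, the small blocks contain fewer than $kL$ elements altogether.

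\begin{proposition}\label{prop:main}
Fix a vocabulary of unary and binary predicates and numbers $k$ and $D$. For every constraint $\cC$, the following are equivalent.
\begin{itemize}
\item[(i)] Some expressible function agrees with the indicator of $\cC$ on $\cW_{k,D}$.
\item[(ii)] There is a number $L$ such that, of any two $L$-similar worlds in $\cW_{k,D}$, either both or neither belong to $\cC$.
\item[(iii)] The constraint $\cC\cap\cW_{k,D}$ is expressible.
\end{itemize}
\end{proposition}

\begin{proof}
(i)$\Rightarrow$(ii). Let $F$ be the function and take $c$ from Lemma~\ref{lem:spin}. Only finitely many connected profiles have at most $k$ classes and degree at most $D$. Choose $L$ so that Proposition~\ref{prop:constant} holds for all of them.

Write a world of $\cW_{k,D}$ as $\omega_0\sqcup\omega_1$, where $\omega_0$ is a block with profile $Q$ and size $n\geq L$, and $\omega_1$ may be empty. Partition functions are multiplicative, so the function $\omega\mapsto F(\omega\sqcup\omega_1)$ on worlds of size $n$ lies in $\cS_{c,n}$. If $\omega$ is a $Q$-world, then $\omega\sqcup\omega_1$ has the same canonical profile as $\omega_0\sqcup\omega_1$. It thus lies in $\cW_{k,D}$, and the value of $F$ on it is $0$ or $1$. By Proposition~\ref{prop:constant}, replacing $\omega_0$ by any $Q$-world of size $n$ does not change $F$. Replacing the large blocks one at a time proves (ii).

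(ii)$\Rightarrow$(iii). There are finitely many canonical profiles in $\cW_{k,D}$ and finitely many possible small blocks. So $\cC\cap\cW_{k,D}$ is a finite disjoint union of constraints of the following form: the world has canonical profile $Q$, certain blocks are isomorphic to given worlds, and the vector of sizes of the other blocks lies in a given set. It suffices to express one such constraint.

Use latent unary predicates to split the domain into nonempty sets $\Delta_i$ of the right element types. We impose the degrees as in \citet{kuzelka2021}. For each $(i,j,\tau)$, with $d=d(i,j,\tau)$, introduce $d$ latent functions. Require that they fix every element outside $\Delta_i$, and that at each $x\in\Delta_i$ their values are distinct and are exactly the $y\in\Delta_j$ with $\tau(x,y)=\tau$. These are function constraints and 2-variable sentences. They have $(d!)^{|\Delta_i|}$ solutions if the degrees are right and none otherwise, and $g$ can divide by this number. By Section~\ref{sec:refinement}, exactly one choice of the sets $\Delta_i$ survives if the canonical profile is $Q$, and none survives otherwise.

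To require that a block be isomorphic to a given world $\omega_0$, introduce for each element of $\omega_0$ a latent unary predicate of cardinality one. A 2-variable sentence says that these predicates describe an isomorphism onto the block, and we divide by the number of automorphisms of $\omega_0$. The condition on the other blocks is a cardinality constraint.

(iii)$\Rightarrow$(i) is immediate.
\end{proof}

\begin{corollary}\label{cor:regular}
Let $\cC$ be an expressible constraint on graphs and fix $d$. For every sufficiently large $n$, either all $d$-regular graphs on $n$ vertices belong to $\cC$ or none does. In particular, the following are not expressible: connectivity, Hamiltonicity, triangle-freeness, having a perfect matching, planarity, and $r$-colourability for any fixed $r\geq2$.
\end{corollary}

\begin{proof}
Any two $d$-regular graphs on $n\geq L$ vertices are $L$-similar members of $\cW_{1,d}$. For the first four properties, compare a cycle of length $6m$ with $2m$ triangles. For planarity, compare disjoint copies of $K_4$ with disjoint copies of $K_{3,3}$. For $r$-colourability, use $K_{r+1}$ and $K_{r,r}$ in the same way.
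\end{proof}

Latent predicates carry the result over to axioms whose models are not regular.

\begin{corollary}\label{cor:axioms}
None of the following constraints on a binary relation is expressible: being a tree, a forest, a directed acyclic graph, a linear order, or a transitive relation.
\end{corollary}

\begin{proof}
The permutations $f$ with no cycle of length $1$ or $2$ form an expressible constraint. They are the worlds of a profile with one class, so by Proposition~\ref{prop:main} the constraint that such an $f$ is a single cycle is not expressible.

Mark one element by a latent predicate, and let the latent relation $R$ be $f$ without the arc leaving that element. If $f$ is a single cycle then, for each of the $n$ choices of the mark, $R$ is a directed path through all elements. It is then acyclic, its symmetric closure is a tree, and exactly one strict linear order contains it. If $f$ is not a single cycle, then $R$ contains a cycle of length at least $3$. Thus, if any of the first four constraints were expressible, we could sum over the latent predicates and divide by $n$ to express that $f$ is a single cycle. Finally, a strict linear order is a transitive tournament, and being a tournament is a 2-variable sentence.
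\end{proof}

We end with two examples. The first shows that two of the hypotheses cannot be dropped.

\begin{example}
The number of proper 2-colourings is an expressible function. It equals $2$ on a cycle of length $6m$ and $0$ on $2m$ triangles. So Proposition~\ref{prop:constant} fails for functions with unrestricted values.

The constraint of being a complete bipartite graph $K_{m,m}$ for some $m$ is expressible: let a latent predicate of cardinality $|\Delta|/2$ be one side, and divide by $2$. For $m\geq3$ it separates $K_{m,m}$ from two copies of $K_m$ joined by a perfect matching, although both graphs are $m$-regular. So Proposition~\ref{prop:main} fails without a bound on the degree.
\end{example}

\begin{example}\label{ex:perm}
\citet{kuzelka2020} obtains the distribution of the number of fixed points of a random function from a count distribution. Which events about a permutation can be treated in this way?

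Every permutation lies in $\cW_{3,2}$. Its blocks consist of the fixed points, the points on 2-cycles, and the points on longer cycles. By Proposition~\ref{prop:main}, a constraint consisting of permutations is expressible if and only if there is a number $L$ such that, among permutations with at least $L$ points on longer cycles, membership depends only on the domain size, the number of fixed points and the number of 2-cycles.

These three numbers are determined by the counts of $x=x$, $f(x,x)$ and $f(x,y)\wedge f(y,x)$. No further formulas or latent predicates can express, say, that a permutation is even or that it has no 3-cycle. This is a limit of the method and not of polynomial time, since permutations without 3-cycles are efficiently counted by generating functions. \citet{kuzelka2026} gives a general algorithm of that kind.
\end{example}

\section{Conclusions}

On worlds of bounded degree with boundedly many colour classes, we have determined which hard constraints reduce to cardinality constraints on 2-variable formulas. There, latent predicates and complex weights add nothing to colour refinement except the ability to inspect boundedly many elements. This explains why lifted algorithms for connectivity, trees, acyclicity and orders have had to go beyond a fixed rewriting followed by the DFT.

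Two questions remain open. Our threshold $L$ comes from finite generation and the Nullstellensatz, and we have not estimated it. It also depends on the number $k$ of colour classes. We do not know whether, for each expressible constraint and each degree bound, there is one threshold such that the constraint cannot separate $\mathrm{C}^2$-equivalent worlds whose colour classes are all larger than that threshold.

\end{document}
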